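# A Renorming Barrier for Inertia in Bregman Hybrid Extragradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the inertial parameters of a Bregman hybrid extragradient method may grow when their only restriction is $0\le\theta_n\le\Theta_n$, with $\{\Theta_n\}$ positive and nondecreasing. Let $E$ be a reflexive Banach space of dimension at least two, and let $q(E)$ be the infimum of the power types of the moduli of convexity of its equivalent norms. We prove that if $\sum\Theta_n^{-q(E)}<\infty$, then the method can fail for every Bregman function satisfying the usual coercivity, uniform convexity and uniform smoothness hypotheses. For suitable $\theta_n$ and a continuous Bregman relatively nonexpansive mapping with a prescribed fixed point, the iterates never leave an arbitrarily small ball about the initial point. Together with an elementary convergence result under a standard stepsize bound, this shows that the critical growth exponent, optimized over all such Bregman functions, is $1/q(E)$ in every superreflexive space of dimension at least two. When the infimum $q(E)$ is attained, the series condition is exact.

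*2020 Mathematics Subject Classification.* 47J25; 46B03; 46B20; 65K15.

*Key words and phrases.* inertial hybrid methods; Bregman relatively nonexpansive mappings; equilibrium problems; modulus of convexity.

## 1. Introduction

In what follows, $E$ is a real reflexive Banach space with $\dim E\ge2$, and $C\subset E$ is nonempty, closed and convex. For a bifunction $G$ and a mapping $T:C\to C$, put
$$EP(G)=\{x\in C:G(x,y)\ge0\ \ \forall y\in C\},\qquad F(T)=\{x\in C:Tx=x\}.$$
The problem is to find a point of $\Omega=EP(G)\cap F(T)$.

The hybrid method of Haugazeau [7] and of Nakajo and Takahashi [10] obtains strong convergence by projecting the initial point onto two half-spaces at each step. In Hilbert spaces, Dong et al. [5] combined it with the inertial step
$$k_n=x_n+\theta_n(x_n-x_{n-1}),\tag{1.1}$$
where $\{\theta_n\}$ is bounded. Inertial hybrid schemes in Banach spaces were studied, among others, by Chidume et al. [4] and Uba [14]. Eskandani et al. [6] developed a Bregman extragradient step for pseudomonotone equilibrium problems.

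Kaewcharoen [8] recently joined these ingredients in one algorithm, built on a general Legendre function $f$ and the rule
$$0\le\theta_n\le\min\{\theta,\ \varepsilon_n/\|x_n-x_{n-1}\|\}.\tag{1.2}$$
Here $\varepsilon_n\in(0,1)$ and $\theta>0$ are arbitrary, and the experiments take $\theta=5$. The convergence argument uses only the bound $\theta_n\le\theta$; see [8, (3.23)].

Since every constant is allowed, it is natural to replace (1.2) by $0\le\theta_n\le\Theta_n$ with $\Theta_n\to\infty$. For a fixed $f$, a sufficient condition follows easily from the known summability of the Bregman lengths of the steps [2]. However, the user is free to choose $f$. A counterexample for one distance therefore does not show how far the result of [8] can be improved, even in one space. Lower bounds such as those of Pang [11] concern the rate of the non-inertial Euclidean method and do not address this question.

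We prove an obstruction that applies to all these distances at once. With $q(E)$ as in Definition 2.3, Theorem 3.1 shows that a nondecreasing bound with
$$\sum_n\Theta_n^{-q(E)}<\infty$$
permits failure for **every** function $f$ allowed in [8]. No symmetry, homogeneity or second derivative of $f$ is assumed, and $E$ need not have a basis. As a consequence, the best growth exponent is the isomorphic invariant $1/q(E)$.

At each scale, the level surfaces of $D_f(\cdot,x_0)$ must be nearly flat somewhere, since otherwise $E$ would have a better norm. At such a place the iterates can oscillate for a long time with little progress. The flat places of different scales may be far apart and differently oriented. The main work is to steer an exact orbit from one to the next while keeping the total progress small.

The extrapolated points $k_n$ in this construction are unbounded. Section 5 gives a linear example in the plane in which the second bound in (1.2) is kept as well.

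## 2. Preliminaries

For a differentiable convex function $f:E\to\mathbb R$, write
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
The minimizer of $D_f(\cdot,x)$ over a closed convex set $K$ is denoted by $proj^f_K(x)$.

**Definition 2.1.** We call $f$ *admissible* if it is a strongly coercive Legendre function which, on bounded sets, is bounded, uniformly convex and uniformly Fréchet differentiable, and if $f^*$ is uniformly convex on bounded sets.

This is the class used in [8]. We need the following standard properties; see [17, Sections 3.5–3.6] and [8, Section 2].

- **(F1)** $\nabla f$ and $\nabla f^*$ are mutually inverse bijections. They are bounded and uniformly continuous on bounded sets.
- **(F2)** On bounded sets, $D_f(y,x)\to0$ if and only if $\|y-x\|\to0$. The same holds for $f^*$.
- **(F3)** If $D_f(y,x)$ and one of its arguments stay bounded, so does the other argument. For each $p$, the function $D_f(p,\nabla f^*(\cdot))$ is convex.

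**Definition 2.2.** A mapping $T:C\to C$ is *Bregman relatively nonexpansive* if $F(T)\neq\emptyset$, if $D_f(p,Tx)\le D_f(p,x)$ for all $p\in F(T)$ and $x\in C$, and if $u_n\rightharpoonup u$ and $\|Tu_n-u_n\|\to0$ imply $u\in F(T)$.

**Definition 2.3.** A norm has *power type $q$* if its modulus of convexity is at least $ct^q$ for some $c>0$. Let $q(E)$ be the infimum of all $q\ge2$ for which $E$ has an equivalent norm of power type $q$.

By Pisier's theorem [12], $q(E)<\infty$ exactly when $E$ is superreflexive. This is the case whenever an admissible $f$ exists, because a sublevel set of $f(x)+f(-x)$ is then a uniformly convex body.

For a function $g$, put $S_g(w,d)=g(w+d)+g(w-d)-2g(w)$. The first lemma uses the averaging idea of Asplund [1].

**Lemma 2.1.** *If $E$ has an equivalent norm of power type $q$, then there are an admissible $f$ and $c>0$ such that $D_f(y,x)\ge c\|y-x\|^q$ for all $x,y$.*

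*Proof.* Let $q'=q/(q-1)$, and let $\varphi$ be the $q'$-th power of the dual norm. Then $S_\varphi(\xi,d)\le K\|d\|^{q'}$ for some $K$; see [15]. Let $\psi$ be the $q'$-th power of an equivalent uniformly convex norm on the superreflexive space $E^*$.

The infimal convolutions $\psi_k=\psi\,\square\,k\varphi$ satisfy $S_{\psi_k}(\xi,d)\le kK\|d\|^{q'}$ and converge to $\psi$ uniformly on bounded sets. Hence $\Phi=\sum_{k\ge1}2^{-k}\psi_k$ is comparable to $\|\cdot\|^{q'}$, is uniformly convex on bounded sets, and satisfies $S_\Phi(\xi,d)\le2K\|d\|^{q'}$. By the duality between uniform convexity and uniform smoothness [17], $f=\Phi^*$ has the required properties. □

The next lemma is a version of the submultiplicativity principle of renorming theory [9, 12, 13]. For the passage from functions to norms, compare [3]. We include a proof of the form we need.

**Lemma 2.2.** *Let $q=q(E)<\infty$, let $Y$ be a closed subspace of codimension one, and let $\eta>0$. There is a constant $K$ with the following property. If $g$ is convex and $1$-Lipschitz on $\{w\in Y:\|w\|\le2\eta\}$ and $0<\delta<\eta/4$, then*
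$$S_g(w,2d)\le K\delta^q$$
*for some $w,d\in Y$ with $\|w\|\le\eta$ and $\|d\|=\delta$.*

*Proof.* Let $B$ be the closed unit ball of $Y$, and put
$$\Delta(t)=\sup_g\ \inf\{S_g(w,d):w\in B,\ \|d\|=t\},$$
where $g$ ranges over the convex $1$-Lipschitz functions on $Y$. A convex $1$-Lipschitz function on a ball extends to such a function by infimal convolution with the norm. After rescaling, it therefore suffices to prove that $\Delta(t)\le3(2t)^q$ for $0<t<1/2$.

We first show that
$$\Delta(2st)\ge\Delta(s)\Delta(t)/3.\tag{2.1}$$
Let $g$ and $h$ have infima $a>0$ and $b>0$ at the scales $s$ and $t$, with $h(0)=0$. Note that $a\le2s$. For $z\in B$, let $l_z$ be an affine function supporting $g$ at $z$.

If $w\in B$ and $\|w-z\|=2s$, then $g(w)-l_z(w)\ge S_g(\frac{w+z}2,\frac{w-z}2)\ge a$. By convexity,
$$g(w)-l_z(w)\ge a\|w-z\|/(2s)\qquad(w,z\in B,\ \|w-z\|\ge2s).$$
Consider the convex $\frac32$-Lipschitz function
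$$\varphi(w)=\sup_{z\in B}\Big[l_z(w)+\frac a2\,h\Big(\frac{w-z}{2s}\Big)\Big].$$
For $w\in B$, the term $z=w$ equals $g(w)$, while the terms with $\|w-z\|\ge2s$ are at most $g(w)-a/2$. Each term with $\|w-z\|<2s$ has second difference at least $ab/2$ at $w$ when $\|d\|=2st$. Thus $S_\varphi(w,d)\ge ab/2$, which proves (2.1).

So $\omega(t)=\Delta(t/2)/3$ is supermultiplicative. Suppose that $\omega(\tau)>\tau^q$ for some $\tau\in(0,1)$. Choose $0<q_1<q_2<q$ with $\omega(\tau)>\tau^{q_1}$. For each $k\ge1$ there is a convex $1$-Lipschitz $g_k$ with $S_{g_k}(w,d)\ge\tau^{kq_1}$ whenever $w\in B$ and $\|d\|\ge\tau^k/2$. We may take $g_k$ even, with $g_k(0)=0$. The Lipschitz function $\varphi=\sum_k\tau^{k(q_2-q_1)}g_k$ then satisfies
$$S_\varphi(w,d)\ge c\|d\|^{q_2}\qquad(w,d\in B).$$
Summing $N$ consecutive second differences of step $1/N$ along a line shows that $q_2\ge2$.

The symmetric convex body $\{\varphi\le c/2\}$ lies in $B$. Together with any two points $u,v$, it contains a ball of radius $c'\|u-v\|^{q_2}$ about their midpoint. Its gauge therefore has power type $q_2$. Hence $E\cong Y\oplus\mathbb R$ has an equivalent norm of power type $q_2<q(E)$, a contradiction. □

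**Assumption 2.1.** The mapping $T:C\to C$ is Bregman relatively nonexpansive, $\Omega\ne\emptyset$, and $G:E\times E\to\mathbb R$ satisfies:

- **(A1)** $G(x,x)=0$, and $G(x,y)\ge0$ implies $G(y,x)\le0$, for $x,y\in C$;
- **(A2)** for some $c_1,c_2>0$ and all $x\in E$, $y,z\in C$,
$$G(x,z)-G(x,y)-G(y,z)\le c_1D_f(y,x)+c_2D_f(z,y);$$
- **(A3)** $G$ is jointly weakly sequentially continuous;
- **(A4)** $G(x,\cdot)$ is convex for every $x$.

## 3. Main Result

Let $f$ be admissible, and let $\{\Theta_n\}$ be positive and nondecreasing. We study the method of [8] with the bound $\Theta_n$ in place of (1.2).

**Algorithm 3.1.** Choose $x_1=x_0\in C$, $\mu>0$, $0<\lambda_1<\min\{1/c_1,1/c_2\}$, and $\beta_n\in(0,1)$ with $\bar\beta=\sup\beta_n<1$. For $n\ge1$, choose $\theta_n\in[0,\Theta_n]$ and compute
$$\begin{cases}
k_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n=\operatorname{argmin}_{v\in C}\{\lambda_nG(k_n,v)+D_f(v,k_n)\},\\
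z_n=\operatorname{argmin}_{v\in C}\{\lambda_nG(y_n,v)+D_f(v,k_n)\},\\
t_n=\nabla f^*(\beta_n\nabla f(k_n)+(1-\beta_n)\nabla f(Tz_n)),\\
C_n=\{v\in C:D_f(v,t_n)\le D_f(v,k_n)\},\\
Q_n=\{v\in C:\langle\nabla f(x_0)-\nabla f(x_n),v-x_n\rangle\le0\},\\
x_{n+1}=proj^f_{C_n\cap Q_n}(x_0).
\end{cases}$$
If $\Gamma_n=G(k_n,z_n)-G(k_n,y_n)-G(y_n,z_n)>0$, put
$$\lambda_{n+1}=\min\{\lambda_n,\ \mu(D_f(y_n,k_n)+D_f(z_n,y_n))/\Gamma_n\}.$$
Otherwise put $\lambda_{n+1}=\lambda_n$.

**Remark 3.1.** We omit the half-space $D_n$ of [8], since it contains $C$. We define $G$ on the whole space because $k_n$ may leave $C$.

The restriction on $\lambda_1$ does not appear in [8], but some restriction is needed. Take $C=\mathbb R$, $f(x)=x^2/2$, $G(x,y)=x(y-x)$, $T=I$, $x_0=1$, $\lambda_1=2$ and $\beta_1=1/2$. Then $C_1=[3/2,\infty)$ misses $\Omega=\{0\}$. Theorem 3.1 uses $C=E$ and $G=0$, so none of these points affects it.

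**Definition 3.1.** We say that $f$ *tolerates* $\{\Theta_n\}$ if, for all data satisfying Assumption 2.1, every sequence generated by Algorithm 3.1 converges strongly to a point of $\Omega$.

We begin with the sufficient condition. Its proof is the usual one [2, 8], applied along a subsequence.

**Lemma 3.1.** *Suppose that on each bounded set $D_f(y,x)\ge c\|y-x\|^q$ for some $c>0$. If $\sum\Theta_n^{-q}=\infty$, then $f$ tolerates $\{\Theta_n\}$.*

*Proof.* By (A2), $\lambda_n\ge\min\{\lambda_1,\mu/\max(c_1,c_2)\}$. The optimality of $y_n$ gives
$$\lambda_n(G(k_n,v)-G(k_n,y_n))\ge\langle\nabla f(k_n)-\nabla f(y_n),v-y_n\rangle\qquad(v\in C).\tag{3.1}$$
Take $v=z_n$, and add the corresponding inequality for $z_n$ with $v=p\in\Omega$. By (A1) and (A2),
$$D_f(p,z_n)\le D_f(p,k_n)-(1-\lambda_1c_1)D_f(y_n,k_n)-(1-\lambda_1c_2)D_f(z_n,y_n).\tag{3.2}$$
Hence $\Omega\subset C_n$ by (F3), and $\Omega\subset Q_n$ by induction. Also,
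$$D_f(v,x_n)\le D_f(v,x_0)-D_f(x_n,x_0)\qquad(v\in Q_n).\tag{3.3}$$
Taking $v=p$ and $v=x_{n+1}$ shows that $\{x_n\}$ is bounded, that $D_f(x_n,x_0)$ is nondecreasing, and that $\sum\|x_{n+1}-x_n\|^q<\infty$. Therefore $\liminf\Theta_n\|x_n-x_{n-1}\|=0$.

Pass to a subsequence on which $k_n-x_n\to0$ and $x_n\rightharpoonup\bar x$. All auxiliary points are bounded along it, by (3.2) and (F3). Since $x_{n+1}\in C_n$, we get $t_n-k_n\to0$. Since $\bar\beta<1$, (F1) then gives $Tz_n-k_n\to0$.

Now (3.2) and $D_f(p,Tz_n)\le D_f(p,z_n)$ yield $y_n-k_n\to0$ and $z_n-k_n\to0$. Thus $\bar x\in F(T)$, and $\bar x\in EP(G)$ by (3.1) and (A3). Finally, $D_f(\bar x,x_0)\le\lim D_f(x_n,x_0)$ by weak lower semicontinuity. So (3.3) with $v=\bar x$ shows that the whole sequence converges to $\bar x$. □

We turn to the lower bound. The next lemma produces any sufficiently shallow cut.

**Lemma 3.2.** *Let $p\in E$, $R,h>0$ and $\bar\beta\in(0,1)$. There is $\tau=\tau(R,h)>0$ with the following property. Suppose that $\|k-p\|\le R$ and $\beta\in[0,\bar\beta]$. Let $H$ be a closed half-space containing the ball $B(p,h)$, with $0<\operatorname{dist}(k,H)\le\tau$. Then there is $b\in E$ such that $D_f(p,b)<D_f(p,k)$ and*
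$$H=\{v:D_f(v,t)\le D_f(v,k)\},\qquad t=\nabla f^*(\beta\nabla f(k)+(1-\beta)\nabla f(b)).$$

*Proof.* Write $H=\{v:\langle\nu,v-k\rangle\ge d\}$, where $\|\nu\|=1$ and $d=\operatorname{dist}(k,H)$. For $s>0$ put $k^s=\nabla f^*(\nabla f(k)+s\nu)$ and $\psi(s)=D_f(k,k^s)/s$. Then
$$D_f(v,k)-D_f(v,k^s)=s\big(\langle\nu,v-k\rangle-\psi(s)\big),\qquad 0<\psi(s)\le\|k^s-k\|.$$
By (F1), there is $s_0>0$, independent of $k$ and $\nu$, such that $\|k^s-k\|<h$ for $s\le s_0/(1-\bar\beta)$. By (F2), the number
$$\psi(s_0)=D_{f^*}(\nabla f(k)+s_0\nu,\nabla f(k))/s_0$$
has a uniform lower bound $\tau>0$.

If $d\le\tau$, continuity gives $s\le s_0$ with $\psi(s)=d$. Take $b=k^{s/(1-\beta)}$. Then $t=k^s$, which gives the formula for $H$. Moreover, $\langle\nu,p-k\rangle>h>\psi(s/(1-\beta))$, which gives $D_f(p,b)<D_f(p,k)$. □

We shall describe the level surfaces of $D_f(\cdot,x_0)$ as graphs, and we first construct the orbit in that setting. Let $Y\subset E$ be a closed subspace of codimension one, let $0<\eta\le1/8$, and put $\varepsilon=1/100$. A *state* is a pair $(r,w)$ with *level* $r\in[0,\eta]$ and *position* $w\in Y$, $\|w\|\le2\eta$.

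Let $U$ be a $C^1$ function of the state, strictly concave in $w$, such that
$$|\partial_rU-1|\le\varepsilon,\qquad\|\zeta\|\le\varepsilon,\qquad\text{where }\zeta=-\nabla_wU.\tag{3.4}$$
Put $S(r,w,d)=2U(r,w)-U(r,w+d)-U(r,w-d)$. This is nonnegative and $4\varepsilon$-Lipschitz in $r$.

A *move* goes from $(r,w)$ to $(r',w+d)$, where $d\ne0$ and
$$U(r',w+d)=U(r,w)-\langle\zeta(r,w),d\rangle.\tag{3.5}$$
Thus it follows the tangent hyperplane of the graph of $U(r,\cdot)$. Its *length* is $\|d\|$ and its *cost* is $r'-r$. We associate with it the number
$$\gamma=\langle\zeta(r',w+d)-\zeta(r,w),d\rangle.$$

**Lemma 3.3.** *If $r+\|d\|\le\eta$ and $\|w+d\|\le2\eta$, then the move exists, is unique and depends continuously on $(r,w,d)$. Moreover:*

1. *$0<r'-r\le\min\{\|d\|,2\gamma\}$;*
2. *$\gamma\le S(r,w,2d)$ whenever the right side is defined;*
3. *a round trip from $w$ to $w+d$ and back costs at most $2\gamma$.*

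*Proof.* The right side of (3.5) exceeds $U(r,w+d)$ by an amount in $(0,2\varepsilon\|d\|]$. By (3.4), this gives existence, uniqueness, continuity and $0<r'-r\le\|d\|$.

The tangent of $U(r',\cdot)$ at $w+d$ takes the value $U(r,w)+\gamma$ at $w$. This proves (3). By concavity it also gives $U(r',w)\le U(r,w)+\gamma$, which completes (1).

At $w+2d$, the same tangent takes the value $U(r,w)-2\langle\zeta(r,w),d\rangle-\gamma$. This is at least $U(r',w+2d)\ge U(r,w+2d)$. Since $U(r,w-2d)\le U(r,w)+2\langle\zeta(r,w),d\rangle$, we obtain (2). □

A *chain* is a sequence of states $(r_n,w_n)$, joined by moves, such that
$$\langle\zeta_{n+1}-\zeta_n,\ w_{n-1}-w_n\rangle\ge\|w_{n-1}-w_n\|\,\gamma_n\tag{3.6}$$
at each interior index. Here $\zeta_n=\zeta(r_n,w_n)$, and $\gamma_n$ belongs to the move from $w_n$ to $w_{n+1}$. All lengths are at most $1/2$. Hence (3.6) holds in each of the following cases:

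- **(a)** $w_{n+1}-w_n$ is a positive multiple of $w_{n-1}-w_n$;
- **(b)** $\|w_{n+1}-w_{n-1}\|\le\gamma_n$.

Indeed, the left side of (3.6) equals $\gamma_n\|w_{n-1}-w_n\|/\|w_{n+1}-w_n\|$ in case (a), and it is at least $(1-2\varepsilon)\gamma_n$ in case (b).

In the next two lemmas, $W=\sqrt\delta\le\eta/200$, and a finite chain ends at a level at most $\eta/2$ and at a position $P$ with $\|P\|\le\eta$. The cost estimates apply to every initial part of each construction. Hence all the moves considered exist, by Lemma 3.3.

**Lemma 3.4.** *Suppose that the last move has length in $[\delta,2\delta]$, and let $v\in Y$ be a unit vector. At cost at most $8\delta$, the chain can be extended so that it ends with a move to $P$ from one of the points $P\pm\delta v$. All new lengths lie in $[\delta/3,2\delta]$.*

*Proof.* Let the last move start at $P+d$. Change the sign of $v$, if necessary, so that a norming functional of $d$ is nonnegative at $v$. For $t\in[0,1]$,
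$$\|(1-t)d+t\delta v\|\ge\max\{(1-t)\|d\|,\ t\delta-(1-t)\|d\|\}\ge\delta/3.$$
Parametrize the segment from $P+d$ to $P+\delta v$ by arc length as $A(s)$, $0\le s\le L$, where $L\le3\delta$.

Suppose that the chain has just moved from $A(s)$ to $P$. Let $\gamma(s')$ belong to the move from the current state to $A(s')$. If $\gamma(L)\ge L-s$, take $s'=L$. Otherwise the intermediate value theorem gives $s'\in(s,L)$ with $\gamma(s')=s'-s$. Move to $A(s')$ and back to $P$. These two moves are allowed by (b) and (a), respectively.

The number $\gamma$ is continuous and positive on a compact set of levels and parameters $s'$. So we reach $s'=L$ after finitely many round trips. The last one costs at most $2\delta$, and each earlier one costs at most $2(s'-s)$. The total is at most $2L+2\delta\le8\delta$. □

The next lemma shows that a fixed distance can be crossed at a cost that vanishes with the scale.

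**Lemma 3.5.** *Let $P'=P+Lv$, where $L\ge0$, $\|v\|=1$ and $\|P'\|\le\eta$. Suppose that the last move is parallel to $v$. At cost at most $50W$, the chain can be extended so that it ends at $P'$ with a move of length $\delta$. All new lengths lie in $[\delta,4W]$.*

*Proof.* We move alternately forward, in the direction $v$, and backward. Thus (a) always applies. After one backward move of length $\delta$, if needed, the next move is forward. While $P'$ is at least $3W$ ahead, we make a forward move with length in $[W,2W]$, followed by a backward move of length $\delta$.

To choose the forward length, let $(r,w)$ be the current state. Put $N=\lfloor1/(2W)\rfloor\ge1/(3W)$ and
$$w^i=w+(W+2i\delta)v,\qquad0\le i\le N+1.$$
Let $r^i$ be the level reached by the direct move from $(r,w)$ to $w^i$. Put
$$a_i=\langle\zeta(r^i,w^i)-\zeta(r,w),v\rangle\in(0,2\varepsilon],\qquad e_i=r^{i+1}-r^i.$$
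The points $(w^i,U(r^i,w^i))$ lie on one tangent line. The concave function $U(r^{i+1},\cdot)$ lies above this line between $w$ and $w^{i+1}$, so $e_i\ge0$. The tangent inequality for $U(r^i,\cdot)$ at $w^i$ gives
$$(1-\varepsilon)e_{i-1}\le U(r^i,w^{i-1})-U(r^{i-1},w^{i-1})\le2\delta a_i.$$
In particular, $e_{i-1}\le3\delta a_i\le\delta$. Hence some $i\in\{1,\dots,N\}$ satisfies $e_i-e_{i-1}\le\delta/N\le3W\delta$.

We move to this $w^i$. Since $2U(r^i,w^i)=U(r^{i+1},w^{i+1})+U(r^{i-1},w^{i-1})$, we have
$$S(r^i,w^i,2\delta v)\le(1+\varepsilon)e_i-(1-\varepsilon)e_{i-1}\le\delta\,(4W+a_i/2).$$
The forward move raises $\langle\zeta,v\rangle$ by $a=a_i$. By Lemma 3.3(2), the following backward move lowers it by an amount $b$ with
$$0<b\le4W+a/2.$$

There are at most $1/W$ such pairs of moves. Summing over them and using (3.4), we get
$$\sum a-\sum b\le2\varepsilon,\qquad\sum b\le4+\tfrac12\sum a.$$
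Thus both sums are at most $9$. By Lemma 3.3(1), these moves cost at most $4W\sum a+2\delta\sum b\le38W$.

Finally, move forward to $P'+\delta v$ and back to $P'$. Together with the possible first move, this adds at most $3W+3\delta$ to the cost. □

**Lemma 3.6.** *Let $q=q(E)$, and let $m_j$ be positive integers with $\sum m_j2^{-jq}<\infty$. For every large $J$ there is an infinite chain starting at $(0,0)$ and consisting of finite stages $j=J,J+1,\dots$. Stage $j$ has at least $m_j$ moves, all with lengths in $[2^{-j}/3,\ 4\cdot2^{-j/2}]$.*

*Proof.* Begin stage $J$ with any move of length $2^{-J}$. At stage $j$, let $r$ be the current level, let $K$ be the constant of Lemma 2.2, and put
$$\delta=2^{-j},\qquad W=\sqrt\delta,\qquad L=16Km_j\delta^q+8\delta,\qquad I=[r+60W,\ r+60W+L].$$
Apply Lemma 2.2 to $-L^{-1}\int_IU(s,\cdot)\,ds$. We obtain $P'$ and $d$ with $\|P'\|\le\eta$, $\|d\|=\delta$ and
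$$\int_IS(s,P',2d)\,ds\le KL\delta^q.\tag{3.7}$$
Use Lemma 3.4 to turn onto a line through $P'$, Lemma 3.5 to reach $P'$, and Lemma 3.4 again to turn parallel to $d$. This costs less than $60W$. After a possible change of the sign of $d$, the last move goes from $P'+d$ to $P'$.

Now make round trips from $P'$ to $P'+d$ until the level passes $I$. By compactness, finitely many suffice. A round trip starting at level $s$ has cost
$$c\le\min\{2\delta,\ 2S(s,P',2d)\}.$$
Since $S$ is $4\varepsilon$-Lipschitz in the level, $S(\cdot,P',2d)\ge c/4$ on $[s,s+c]$.

Suppose that $N$ of these level intervals lie in $I$. They cover a length of at least $L-4\delta\ge L/2$. By the Cauchy–Schwarz inequality and (3.7),
$$L^2/4\le N\sum c^2\le4NKL\delta^q.$$
Thus $N\ge m_j$.

Apart from the very first move, stage $j$ costs at most $61\cdot2^{-j/2}+16Km_j2^{-jq}$. These numbers are summable. For large $J$ all levels therefore remain below $\eta/2$, and the construction continues indefinitely. □

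**Theorem 3.1.** *Let $\dim E\ge2$, let $f$ be any admissible function on $E$, and let $\{\Theta_n\}$ be positive and nondecreasing with*
$$\sum_n\Theta_n^{-q(E)}<\infty.$$
*Let $x_0\ne p$ be points of $E$, let $\varrho>0$, and let $\{\beta_n\}\subset(0,1)$ satisfy $\sup\beta_n<1$. Then there are a continuous Bregman relatively nonexpansive mapping $T:E\to E$ with $F(T)=\{p\}$, and parameters $\theta_n\in[0,\Theta_n]$, such that Algorithm 3.1 with $C=E$ and $G=0$ satisfies*
$$\|x_n-x_0\|\le\varrho\qquad\text{for all }n.$$
*In particular, no admissible function tolerates $\{\Theta_n\}$.*

*Proof.* **Step 1: coordinates.** Put $h=\|p-x_0\|/4$ and $M=\|p-x_0\|+\varrho$. Let $\nu$ be a norming functional of $p-x_0$. Choose $s>0$ so small that $o=\nabla f^*(\nabla f(x_0)+s\nu)$ satisfies
$$\|o-x_0\|\le\min\{\varrho/2,\ h,\ \tau(M,h)\}.$$
Put $e=p-o$, $\sigma=\langle\nu,e\rangle\ge3h$, $Y=\ker\nu$, and
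$$\Phi(x)=\frac{D_f(x,x_0)-D_f(o,x_0)}{s\sigma},\qquad\Pi(w,u)=p+\frac{w-e}{u}\quad(w\in Y,\ u>0).$$
At $(0,1)$, the function $\Phi\circ\Pi$ vanishes, its $u$-derivative is $1$, and its $w$-derivative is $0$. For small $\eta$, the implicit function theorem gives a $C^1$ function $U\ge1/2$ that satisfies (3.4), $U(0,0)=1$ and
$$\Phi(X(r,w))=r,\qquad\text{where }X(r,w)=\Pi(w,U(r,w)).$$

For $x=X(r,w)$, define the affine function
$$\ell_x(v)=\frac{\langle\nabla\Phi(x),v-x\rangle}{\langle\nabla\Phi(x),p-x\rangle}.$$
Decrease $\eta$ so that the denominator is at least $1/2$, the linear part of $\ell_x$ has norm in $[1/(2\sigma),2/\sigma]$, and $\|x-x_0\|\le\varrho$. Since $\ell_x(p)=1$, the half-space $\{\ell_x\ge0\}$ contains $B(p,h)$. The map $X$ is Lipschitz. Conversely, $w$ is a Lipschitz function of $x$, because $1/u=\langle\nu,p-x\rangle/\sigma$ and $w=e+u(x-p)$.

The function $u'\ell_x(\Pi(w',u'))$ is affine in $(w',u')$, and the coefficient of $u'$ is $1$. It vanishes to first order at $w$ along the graph of $U(r,\cdot)$. Hence
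$$u'\ell_x(\Pi(w',u'))=u'-U(r,w)+\langle\zeta(r,w),w'-w\rangle.\tag{3.8}$$
By the strict convexity of $\Phi$, we have $\ell_x(X(r,w'))<0$ for $w'\ne w$. So (3.8) shows that $U$ is strictly concave in $w$, and the preceding lemmas apply.

**Step 2: the sequence.** Let $q=q(E)$ and $m(j)=1+\#\{n:\Theta_n<2^j\}$. The hypothesis gives $\sum_jm(j+i)2^{-jq}<\infty$ for every fixed $i$. Choose integers $i_j\to\infty$ so slowly that $m_j=m(j+i_j)$ still satisfies $\sum m_j2^{-jq}<\infty$.

Take the chain of Lemma 3.6, indexed by $n\ge2$, and put
$$x_1=x_0,\qquad x_n=X(r_n,w_n),\qquad u_n=U(r_n,w_n),\qquad\ell_n=\ell_{x_n}.$$
Then $x_2=o$ and $\|x_n-x_0\|\le\varrho$. The sets $Q_n$ determined by these points are $Q_1=E$ and $Q_n=\{\ell_n\ge0\}$ for $n\geq2$. By (3.5) and (3.8), $\ell_n(x_{n+1})=0$.

During stage $j+1$ we have $n\ge m_j$, and so $\Theta_n\ge2^{j+i_j}$. Therefore
$$\Theta_n\|x_n-x_{n-1}\|\to\infty.\tag{3.9}$$

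Let $L_n=\ell_{n+1}-\ell_n$. By (3.8),
$$uL_n(\Pi(w,u))=\langle\zeta_{n+1}-\zeta_n,w-w_{n+1}\rangle.$$
In particular, $L_n(x_n)=-\gamma_n/u_n<0$. For $n\ge3$, (3.5) gives $|u_n-u_{n-1}|\le u_n\|w_n-w_{n-1}\|$. Together with (3.6), this yields
$$L_n(x_{n-1})\ge-\frac{\gamma_n(1-\|w_n-w_{n-1}\|)}{u_{n-1}}\ge-\frac{\gamma_n}{u_n}=L_n(x_n).$$
Also $\ell_n(x_{n-1})<0$, because the levels increase. Hence every point $k=x_n+\theta(x_n-x_{n-1})$ with $\theta\ge0$ and $n\ge3$ satisfies
$$\ell_n(k)\ge0,\qquad\ell_{n+1}(k)<\ell_n(k).\tag{3.10}$$
The same is true for $n=2$ and $k=x_2$.

**Step 3: the inertial parameters.** Let $\kappa_n$ be the norm of the linear part of $L_n$. By (F1) and the upper bound on the lengths, $\kappa_n\to0$, and $\sup_n\kappa_n\to0$ as $J\to\infty$. Fix $J$ so large that
$$2\sigma\kappa_n(M+R)\le\tau(M+R,h)\tag{3.11}$$
holds with $R=1$ for all $n\ge2$. Let $R_n$ be the largest integer $R\le n$ satisfying (3.11). Then $R_n\to\infty$.

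Set $\theta_1=\theta_2=0$. For $n\ge3$, put $\theta_n'=\min\{\Theta_n,R_n/\|x_n-x_{n-1}\|\}$. Choose $\theta_n\in[\theta_n'/2,\theta_n']$ so that the points $k_n$ in (1.1) are distinct. Then $\|k_n-p\|\le M+R_n$, and $\|k_n\|\to\infty$ by (3.9).

**Step 4: the cuts.** For each $n$ we find a half-space $H_n$ to which Lemma 3.2 applies at $k_n$, and such that
$$x_{n+1}\in H_n\cap Q_n\subset Q_{n+1}.\tag{3.12}$$
For $n=1$, take $H_1=Q_2$. This works by the choice of $o$. For $n\ge2$, every half-space $\{\ell_{n+1}-\alpha\ell_n\ge0\}$ with $\alpha\in[0,1)$ satisfies (3.12). We choose $\alpha$ in two cases.

If $\ell_{n+1}(k_n)<0$, take $\alpha=0$. Since $L_n(p)=0$, (3.10) and (3.11) give
$$0<\operatorname{dist}(k_n,H_n)\le-2\sigma L_n(k_n)\le2\sigma\kappa_n\|k_n-p\|\le\tau(M+R_n,h).$$

If $\ell_{n+1}(k_n)\ge0$, then $\alpha_0=\ell_{n+1}(k_n)/\ell_n(k_n)$ lies in $[0,1)$ by (3.10). The function $\ell_{n+1}-\alpha_0\ell_n$ vanishes at $k_n$ and is positive at $p$. As $\alpha\downarrow\alpha_0$, the half-spaces therefore contain a fixed ball about $p$, while their distances from $k_n$ are positive and tend to zero. Any $\alpha>\alpha_0$ sufficiently close to $\alpha_0$ works.

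Let $b_n$ be the point supplied by Lemma 3.2 for $k_n$, $H_n$ and $\beta_n$.

**Step 5: the mapping.** The points $k_n$ are distinct and tend to infinity in norm. Choose disjoint closed balls $B_n$ about them, of radii at most $1$, such that
$$\inf_{x\in B_n}D_f(p,x)>D_f(p,b_n).\tag{3.13}$$
Let $\chi_n:E\to[0,1]$ be continuous, equal to $1$ at $k_n$ and to $0$ outside $B_n$. Define
$$Tx=\nabla f^*\Big(\nabla f(p)+\sum_n\chi_n(x)\big(\nabla f(b_n)-\nabla f(p)\big)\Big).$$
Each bounded set meets only finitely many of the balls, so $T$ is continuous. Outside the balls, $Tx=p$. On $B_n$, (F3) gives $D_f(p,Tx)\le D_f(p,b_n)$. Thus $F(T)=\{p\}$, and $D_f(p,Tx)\le D_f(p,x)$ everywhere.

Suppose that $v_i\rightharpoonup v$ and $Tv_i-v_i\to0$. Then $D_f(p,v_i)-D_f(p,Tv_i)\to0$ by (F1). By (3.13), the bounded sequence $\{v_i\}$ eventually avoids all the balls. Hence $v_i\to p$, and $T$ is Bregman relatively nonexpansive.

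With $C=E$ and $G=0$, the algorithm has $y_n=z_n=k_n$. Since $Tk_n=b_n$, its set $C_n$ equals $H_n$. The point $x_{n+1}$ minimizes $D_f(\cdot,x_0)$ on $Q_{n+1}$, so (3.12) gives $x_{n+1}=proj^f_{C_n\cap Q_n}(x_0)$. By induction, the algorithm generates the constructed sequence. Taking $\varrho<\|p-x_0\|$ proves the last assertion. □

## 4. Consequences

We keep the standing assumptions that $\dim E\ge2$ and that $\{\Theta_n\}$ is positive and nondecreasing.

**Corollary 4.1.** *If $E$ is superreflexive, then*
$$\sup\{a\ge0:\text{some admissible }f\text{ tolerates }\{n^a\}\}=\frac1{q(E)}.$$

*Proof.* Theorem 3.1 excludes every $a>1/q(E)$. If $a<1/q(E)$, choose an equivalent norm of power type $q$ with $aq\le1$, and apply Lemmas 2.1 and 3.1. □

**Corollary 4.2.** *Suppose that $E$ has an equivalent norm of power type $q(E)$. Then some admissible function tolerates $\{\Theta_n\}$ if and only if*
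$$\sum_n\Theta_n^{-q(E)}=\infty.$$
*Moreover, one function tolerates all these sequences.*

*Proof.* Combine Theorem 3.1 with Lemmas 2.1 and 3.1. □

In the classical spaces, no admissible function improves on the square of the norm.

**Corollary 4.3.** *Let $E$ be uniformly smooth and $2$-uniformly convex, and put $q=2$; or let $E$ be an infinite-dimensional $L_s$-space with $1<s<\infty$, and put $q=\max\{2,s\}$. The following are equivalent:*

1. *some admissible function tolerates $\{\Theta_n\}$;*
2. *$\frac12\|\cdot\|^2$ tolerates $\{\Theta_n\}$;*
3. *$\sum\Theta_n^{-q}=\infty$.*

*Proof.* In these spaces $q(E)=q$, and the given norm is uniformly smooth and has power type $q$. Thus $f=\frac12\|\cdot\|^2$ is admissible. The inequalities of Xu and Roach [16] give $D_f(y,x)\ge c\|y-x\|^q$ on each bounded set. Lemma 3.1 gives (3)⇒(2), the implication (2)⇒(1) is clear, and Theorem 3.1 gives (1)⇒(3). □

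**Remark 4.1.** When $q(E)$ is not attained, we do not decide whether $\{n^{1/q(E)}\}$ can be tolerated. Theorem 3.1 selects $\theta_n$ within $[0,\Theta_n]$ and makes no claim about the particular choice $\theta_n=\Theta_n$. We also leave open whether it remains true, for every $f$, under the further restriction that $\theta_n\|x_n-x_{n-1}\|$ be bounded.

## 5. Example

In the Euclidean plane, failure already occurs with linear data and arbitrarily short extrapolations.

**Example 5.1.** Let $E=C=\mathbb C$, $f(x)=|x|^2/2$, $G=0$, $Tx=ix$, $\beta_n=1/2$ and $x_0=1$. Then $\Omega=\{0\}$. Suppose that $\sum\Theta_n^{-2}$ is smaller than a suitable absolute constant. For instance, one may take $\Theta_n=An^a$ with $a>1/2$ and $A$ large.

Put $c=1/(2\sqrt2)$. For $k\ne0$, the cut $H(k)$ generated at $k$ contains $0$, and its boundary has distance $c|k|$ from both $0$ and $k$. We have $x_2=(3+i)/4$ and $Q_2=H(1)$. Fix a closed disc $V$ about $x_2$, so small that whenever $x_n\in V$ we have $1/2\le|x_n|\le1$, $|x_n-1|\ge c/2$ and $B(0,c/2)\subset Q_n$.

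Put $\delta_n=4/\Theta_n$. For $n\ge2$ we choose $\theta_n$ inductively so that
$$x_{n+1}\in V\cap\partial Q_n,\qquad|x_{n+1}-x_n|=\delta_{n+1},$$
and so that consecutive steps of this kind turn about $x_0$ in opposite senses.

The line through $x_{n-1}$ and $x_n$ has distance at least $c/2$ from $0$. Hence $|k_n|\ge c/2$, and the next step length depends continuously on $\theta_n$. At $\theta_n=0$ this length is at least $c/2$. At $\theta_n=\Theta_n$ we have $|k_n|\ge3$, so $x_n\in H(k_n)$ and the length is zero. Some intermediate $\theta_n$ gives the length $\delta_{n+1}$, and for this value $|k_n|<3$.

If $x_{n+1}$ were interior to $Q_n$, then $Q_{n+1}=H(k_n)$, whose distance from $k_n$ is at least $c^2/2$. But $k_n\in Q_n$, so this distance is $O(\delta_{n+1})$. Hence $x_{n+1}\in\partial Q_n$.

Let $n\ge3$, and let $\nu$ be the outer unit normal of $H(k_n)$. We have $\langle\nu,k_n-x_n\rangle\ge c^2/2-\delta_{n+1}$ and $|k_n-x_n|\le4$. So the unit direction of the previous step has inner product at least $c^2/10$ with $\nu$. The new step has negative inner product with $\nu$. The two steps are tangent at $x_{n-1}$ and $x_n$ to circles about $x_0$, and equally oriented unit tangents at these points differ by $O(\delta_n)$. They therefore turn in opposite senses.

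The turning angles $\arctan(\delta_{n+1}/|x_n-1|)$ are nonincreasing and occur with alternating signs, while
$$|x_{n+1}-1|^2=c^2+\sum_{m=3}^{n+1}\delta_m^2.$$
Thus $x_{n+1}\in V$, which completes the induction. The same two facts show that $\{x_n\}$ converges to a point of $V$, which is not a solution.

The iteration is invariant under scaling. Starting instead from $x_0=\varepsilon_0/4$, for any $\varepsilon_0>0$, gives the same failure with $\theta_n|x_n-x_{n-1}|\le\varepsilon_0$ for all $n$.
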